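\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[authoryear,square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Does Clipped AdaGrad Need a Same-Step Correction?\\
A Short High-Probability Proof under Generalized Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{mazumder} on the high-probability
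convergence of clipped coordinate-wise AdaGrad under generalized smoothness and
bounded variance. The difficulty is that the denominator of each step depends on
the gradient used in that step. We observe that this dependence only shrinks the
coordinates of the gradient, and that shrinking and clipping \emph{together}
satisfy the usual error bound for clipping alone. The same-step correction of
the original proof is therefore unnecessary. One elementary exponential-moment
inequality then supplies all the concentration, without splitting the step into
bias and martingale parts. We recover the theorem with its explicit constants
and remove one of its stepsize conditions, which lowers the dimension factor in
the rate from $d$ to $\sqrt d$.
\end{abstract}

\tableofcontents

\section{Introduction}

We consider the search for approximate stationary points of
\begin{equation}
\min_{x\in\calX} f(x),\qquad \calX\subseteq\mathbb R^d,
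\end{equation}
using stochastic gradients of bounded variance. The objective may be nonconvex,
and its curvature may grow with its gradient, as in the generalized smoothness
model of \citet{li}. AdaGrad \citep{mcmahan,duchi} scales each coordinate by
the root of its accumulated squared gradients. Under heavy-tailed noise, a single
outlier can inflate this accumulator and stall the method
\citep{chezhegov,mazumder}. Algorithm~\ref{alg} prevents this by clipping each
gradient first.

\begin{algorithm}[H]
\caption{Clipped AdaGrad with the matched warm start
$y_{\mathrm{init}}=C^2$, $\epsilon_0=C$}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\calX$, horizon $T\ge1$, stepsize $h>0$, threshold $C>0$
\State $y_0\coloneqq C^2\mathbf 1$, \quad $D_0\coloneqq 2C\,I$
\For{$t=0,\dots,T-1$}
  \State $g_t\coloneqq\nabla f(x_t)+\xi_t$, \quad
         $\tilde g_t\coloneqq g_t/\max\{1,\|g_t\|/C\}$
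  \State $y_{t+1}\coloneqq y_t+\tilde g_t^{\odot2}$, \quad
         $D_{t+1}\coloneqq\operatorname{diag}(\sqrt{y_{t+1}}+C)$
  \State $u_t\coloneqq D_{t+1}^{-1}\tilde g_t$, \quad $x_{t+1}\coloneqq x_t-hu_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\citet[Theorem~1]{mazumder} prove that the average squared gradient norm of this
method is $\widetilde{\mathcal O}(T^{-1/2})$ with high probability. To our
knowledge, theirs is the only earlier proof. Its main obstacle is that $D_{t+1}$
depends on $g_t$ and so cannot be taken out of a conditional expectation. They
split the first-order term of each step into four parts: predictable progress,
clipping bias, a martingale increment, and a \emph{same-step correction}. Each
error then gets its own argument. Yet clipping and the current denominator do
similar things, since both damp a large gradient and barely affect a small one.
This suggests a question.

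\begin{quote}
\centering\itshape
Can the estimate that pays for clipping also pay for the same-step denominator?
\end{quote}

It can, and its constant does not change.

\subsection{Our Contributions}

\begin{itemize}[leftmargin=*]
\item \textbf{No Same-Step Correction (Proposition~\ref{prop}).}
We write the update exactly as $x_{t+1}=x_t-hD_t^{-1}v_t$, with the
\emph{previous} denominator, and show that $\|v_t\|\le\|g_t\|$ and
$\|g_t-v_t\|\le\|g_t\|^2/C$.

\item \textbf{One Estimate for the First-Order Term (Lemma~\ref{lem:hp}).}
These two facts reduce the exponential moment of the whole first-order term to
the mean of a quadratic polynomial in the raw gradient $g_t$. The noise
assumption applies to this polynomial directly.

\item \textbf{The Full Theorem under Fewer Conditions (Theorem~\ref{thm}).}
For every horizon and confidence level, our bound is at most that of
\citet{mazumder}. The one stepsize condition of order $1/d$ is no longer needed.
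\end{itemize}

The complete argument is in Appendices~\ref{app:prop}--\ref{app:thm}.

\subsection{Preliminaries}

Norms are Euclidean, $D_{t,i}$ is the $i$th diagonal entry of $D_t$, and
$\EE_{t-1}$ is expectation given $\calF_{t-1}\coloneqq\sigma(g_0,\dots,g_{t-1})$.
The three assumptions below are those of \citet{mazumder}.

\begin{assumption}\label{ass:f}
The domain $\calX$ is open, $f$ is differentiable with closed sublevel sets, and
$f^\star\coloneqq\inf f>-\infty$.
\end{assumption}

\subsubsection{Generalized Smoothness}

\begin{assumption}\label{ass:smooth}
The function $f$ is $\ell$-smooth in the sense of \citet{li}:
$\|\nabla^2f(x)\|\le\ell(\|\nabla f(x)\|)$ almost everywhere, with
$\ell:[0,\infty)\to(0,\infty)$ continuous and nondecreasing.\footnote{As in
\citet[Definition~2 and Proposition~3.2]{li} and \citet[Lemma~1]{mazumder},
functions in this class are understood to have a locally Lipschitz gradient.}
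Moreover, $\ell(a)/a^2\to0$ as $a\to\infty$.
\end{assumption}

Smoothness enters only through the following published fact, which the original
proof also quotes. For completeness, Appendix~\ref{app:local} proves it.

\begin{lemma}[{\citealp[Lemma~3.3, Remark~3.4, Corollary~3.6]{li}}]\label{lem:local}
Under Assumptions~\ref{ass:f} and~\ref{ass:smooth}, let $F>0$,
\[
G=G(F)\coloneqq\sup\{a\ge0:a^2\le2\ell(2a)F\}\in(0,\infty),
\qquad L\coloneqq\ell(2G).
\]
If $f(x)-f^\star\le F$ and $\|z\|\le G/L$, then $\|\nabla f(x)\|\le G$,
$x+z\in\calX$, and
\[
f(x+z)\le f(x)+\inner{\nabla f(x)}{z}+\tfrac L2\|z\|^2 .
\]
\end{lemma}

\subsubsection{Noise and Concentration}

\begin{assumption}\label{ass:noise}
For every $t$, the noise satisfies $\EE_{t-1}\xi_t=0$ and
$\EE_{t-1}\|\xi_t\|^2\le\sigma^2$.
\end{assumption}

Our only concentration tool is the standard exponential-moment computation
\citep[proof of Theorem~1]{beygelzimer}, written for uncentered variables. Its
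two-line proof is in Appendix~\ref{app:aux}.

\begin{lemma}[Exponential moments]\label{lem:exp}
Let $X_t$ be $\calF_t$-measurable with $|X_t|\le1$, and let $\lambda>0$. With
probability at least $1-e^{-\lambda}$,
\[
\sum_{t<T}X_t\le\lambda+\sum_{t<T}\EE_{t-1}[X_t+X_t^2].
\]
\end{lemma}

\section{The Same-Step Denominator as Part of the Clipping}

Define the \emph{effective gradient}
\[
v_t\coloneqq D_tD_{t+1}^{-1}\tilde g_t,
\qquad\text{so that}\qquad u_t=D_t^{-1}v_t .
\]
The matrix $D_t$ is known before $g_t$ is drawn, so the step depends on the
current sample only through $v_t$. This vector behaves like a clipped gradient.

\begin{proposition}[Effective gradient]\label{prop}
At every step of Algorithm~\ref{alg},
\begin{equation}\label{eq:shrink}
\|v_t\|\le\|g_t\|,\qquad \|g_t-v_t\|\le\frac{\|g_t\|^2}{C}.
\end{equation}
Hence, for all $q\in\mathbb R^d$ and $\beta\ge0$,
\begin{equation}\label{eq:quad}
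-\inner{q}{v_t}+\beta\inner{q}{v_t}^2
\le-\inner{q}{g_t}+\Big(\frac{\|q\|}{C}+\beta\|q\|^2\Big)\|g_t\|^2 .
\end{equation}
\end{proposition}

\begin{proof}[Proof Sketch]
Each coordinate of $g_t$ loses a fraction at most $\|g_t\|/C$ of its value. When
clipping is active, this claim is vacuous. When it is not, the denominator is at
least $2C$ and moves by at most $\|g_t\|$. See Appendix~\ref{app:prop}.
\end{proof}

Only one of the two effects needs attention in each case, so their errors are
never added. The bounds \eqref{eq:shrink} are exactly those that
\citet{mazumder} use for $\tilde g_t$ itself.

\section{Related Work}

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs. Section numbers in the middle column
refer to the appendix of \citet{mazumder}.}
\label{tab}
\smallskip
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
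\toprule
Quantity & \citet{mazumder} & This work\\
\midrule
First-order term
& Four-part decomposition (A.2.1), bias bounds (A.2.2), telescoping correction
  (A.2.3), Bernstein--Freedman tradeoff (A.2.5)
& Kept whole: \eqref{eq:quad} and Lemma~\ref{lem:exp}\\
\addlinespace
Smoothness remainder
& Lagged logarithmic sum with a further telescoping term (A.2.4)
& Ordinary logarithmic sum\\
\addlinespace
Size of $D_t$ & Freedman's inequality (A.2.6) & Lemma~\ref{lem:exp} again\\
\addlinespace
Dimension factor & $d$ & $\sqrt d$\\
\bottomrule
\end{tabularx}
\end{table}

\noindent\textbf{Clipped AdaGrad and Generalized Smoothness.}
The closest work is \citet{mazumder}, to whom the theorem and its parameter
choices are due. We keep their stopping time, their progress measure $A_t$,
their use of Young's inequality on the clipping error, and their passage to the
Euclidean norm through the total gradient energy. Table~\ref{tab} shows what
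changes. Localizing by a stopping time comes from \citet{li}, whose function
class extends that of \citet{zhangclip}.

\smallskip
\noindent\textbf{Same-Step Dependence.}
\citet{liorabona} avoid the dependence by delaying the denominator in the
algorithm. \citet{ward} and \citet{defossez} instead compare it with a predictable
proxy and sum the resulting errors. Our bound on the movement of the denominator
is an elementary form of their comparison, and our logarithmic sum is the
standard one that they use. \citet{wang} take the previous denominator as the
proxy and control the error with an auxiliary function. \citet{liu} tunes the
proxy to obtain in-expectation rates without clipping or finite variance.

\smallskip
\noindent\textbf{Clipping and Heavy-Tailed Noise.}
The view of an adaptive denominator as a form of clipping appears in
\citet{zhangattention}, and \citet{williamson} analyze coordinate-wise soft
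clipping. Proposition~\ref{prop} is a quantitative instance of this view.
Bounding the exponential of a truncated variable by a quadratic in the
untruncated one is the idea behind the mean estimator of \citet{catoni}.
\citet{nguyen} analyze clipped SGD directly through exponential moments. Under
classical smoothness, \citet{chezhegov} obtain high-probability bounds for
clipped AdaGrad with scalar or delayed stepsizes.

\section{The Upper Bound}\label{sec:upper}

From now on Assumptions~\ref{ass:f}--\ref{ass:noise} are in force, and
\begin{equation}\label{eq:constants}
\Delta_0\coloneqq f(x_0)-f^\star>0,\quad G\coloneqq G(2\Delta_0),\quad
L\coloneqq\ell(2G),\quad V\coloneqq G^2+\sigma^2 .
\end{equation}
The last three are written $G^\circ,L^\circ,V^\circ$ in \citet{mazumder}. We
compare the realized first-order progress with its predictable counterpart:
\[
W_t\coloneqq\inner{\nabla f(x_t)}{u_t},\qquad
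A_t\coloneqq\inner{\nabla f(x_t)}{D_t^{-1}\nabla f(x_t)}\ge0 .
\]

\subsection{Pathwise Localization}

Let $\tau$ be the first $t\le T$ with $f(x_t)-f^\star>2\Delta_0$, or $T$ if there
is none. The event $\{t<\tau\}$ belongs to $\calF_{t-1}$. On it,
\begin{equation}\label{eq:before}
\|\nabla f(x_t)\|\le G,\qquad \EE_{t-1}\|g_t\|^2\le V,\qquad \|u_t\|\le\tfrac12 .
\end{equation}
The first bound is Lemma~\ref{lem:local}, the second then follows from
Assumption~\ref{ass:noise}, and the third holds because $\|\tilde g_t\|\le C$ and
$D_{t+1}\succeq2C\,I$. No iterate after $x_\tau$ is used in the proof.

\begin{lemma}[Descent up to $\tau$]\label{lem:descent}
If $h\le2G/L$, then on every sample path $x_0,\dots,x_\tau\in\calX$ and
\[
f(x_\tau)-f^\star+h\sum_{t<\tau}W_t\le\Delta_0+\tfrac12Ldh^2\log(1+T).
\]
\end{lemma}

\begin{proof}[Proof Sketch]
Sum Lemma~\ref{lem:local} and bound $u_{t,i}^2$ by the increment of
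$\log y_{t,i}$. See Appendix~\ref{app:aux}.
\end{proof}

\subsection{Calibrating Parameters}

It remains to bound the realized progress from below and the denominator from
above.

\begin{lemma}[Progress and denominator]\label{lem:hp}
Let $h\le 2G/L$, $\lambda>0$ and $0<\beta\le\min\{2/G,\,C/(4V)\}$. Each of the
following holds with probability at least $1-e^{-\lambda}$:
\begin{align}
\sum_{t<\tau}W_t&\ge\frac34\sum_{t<\tau}A_t-\frac{TV^2}{C^3}-\frac\lambda\beta,
\label{eq:progress}\\
\max_{t\le\tau}\|D_t\|&\le\overline D\coloneqq\sqrt{2TV+(1+\lambda)C^2}+C.
\label{eq:denominator}
\end{align}
\end{lemma}

\begin{proof}[Proof Sketch]
Apply Lemma~\ref{lem:exp} to $-\beta W_t$, using \eqref{eq:quad}, and to
$\|\tilde g_t\|^2/C^2$. See Appendix~\ref{app:aux}.
\end{proof}

Lemma~\ref{lem:descent} and \eqref{eq:progress} leave three errors, proportional
to $h^2\log(1+T)$, $hT/C^3$ and $h\lambda$. The calibration of \citet{mazumder}
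keeps all three bounded. For $\delta\in(0,1)$ and $\eta,\kappa>0$, it is
\begin{equation}\label{eq:calib}
\boxed{\;\lambda=\log\frac2\delta,\qquad \Lambda=1+\log(1+T)+\lambda^2,\qquad
h=\frac{\eta}{\sqrt\Lambda},\qquad C=\kappa T^{1/3}.\;}
\end{equation}

\begin{theorem}[High-probability stationarity of clipped AdaGrad]\label{thm}
Let Assumptions~\ref{ass:f}--\ref{ass:noise} hold, with the notation
\eqref{eq:constants}. Take any $T\ge1$, $\delta\in(0,1)$, $\kappa>0$ and
\begin{equation}\label{eq:eta}
0<\eta\le\min\left\{\frac{2G}{L},\ \sqrt{\frac{\Delta_0}{4Ld}},\
\frac{\Delta_0\kappa}{8V},\ \frac{\Delta_0\kappa^3}{4V^2},\
\frac{3\Delta_0}{8G}\right\},
\end{equation}
and run Algorithm~\ref{alg} with \eqref{eq:calib}. With probability at least
$1-\delta$, we have $f(x_t)-f^\star\le2\Delta_0$ for all $t=0,\dots,T$, and
\begin{equation}\label{eq:main}
\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2
\le\frac{4\Delta_0\sqrt\Lambda}{\eta\sqrt T}
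\left[\Big(\tfrac89V+\tfrac49\kappa^2(1+\lambda)T^{-1/3}\Big)^{1/2}
+\tfrac23\kappa T^{-1/6}\right].
\end{equation}
In particular, for fixed problem parameters, $\eta$ and $\kappa$, a horizon
$T=\widetilde{\mathcal O}(\varepsilon^{-2})$ makes this average at most
$\varepsilon$. The hidden factors are polylogarithmic in $1/\varepsilon$ and
$1/\delta$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

\begin{remark}[Recovering the original statement]
Theorem~1 of \citet{mazumder} concerns the same algorithm and calibration. It
assumes \eqref{eq:eta} and also $\eta\le\Delta_0/(dG)$. Its conclusion is the one
above, with the bracket in \eqref{eq:main} replaced by
\[
\Big(V+\kappa\sqrt{2V\lambda}\,T^{-1/6}
+\kappa^2\big(1+\tfrac23\lambda\big)T^{-1/3}\Big)^{1/2}+\kappa T^{-1/6}.
\]
This is larger than ours term by term, so Theorem~\ref{thm} implies their
theorem for all admissible parameters.
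\end{remark}

\section{Discussion of the Results and Conclusion}

The matched warm start places the denominator above the clipping threshold. A
gradient can then change the denominator by a large fraction only if it is
comparable to that threshold, and the clipping estimate already allows for
losing such a gradient entirely. This is why same-step dependence needs no error
term of its own.

Removing that term also improves the rate. The original telescoping argument
charges the full gradient bound $G$ to each of the $d$ coordinates, which leads
to the condition $\eta\le\Delta_0/(dG)$. In our proof, $d$ appears only in the
logarithmic sum. Fix $\Delta_0,\ell,\sigma,\kappa$ and take the largest $\eta$ in
\eqref{eq:eta}. For $T\ge\log^3(2/\delta)$, the bound \eqref{eq:main} becomes
\[
\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2
=\mathcal O\!\left(\frac{\sqrt d\,\big(\sqrt{\log(1+T)}+\log(2/\delta)\big)}
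{\sqrt T}\right),
\]
where \citet{mazumder} have $d$ in place of $\sqrt d$. We do not claim that
$\sqrt d$ is optimal. As in their theorem, the parameters depend on the horizon
and on the problem constants.

\newpage
\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

We have $v_{t,i}=\theta_ig_{t,i}$, where
\[
\theta_i\coloneqq\frac{1}{\max\{1,\|g_t\|/C\}}\cdot\frac{D_{t,i}}{D_{t+1,i}}\in[0,1].
\]
So \eqref{eq:shrink} follows once $1-\theta_i\le\|g_t\|/C$ for every $i$. This is
trivial if $\|g_t\|>C$. Otherwise $\tilde g_t=g_t$, and
\[
1-\theta_i=\frac{\sqrt{y_{t,i}+g_{t,i}^2}-\sqrt{y_{t,i}}}{D_{t+1,i}}
\le\frac{|g_{t,i}|}{2C}\le\frac{\|g_t\|}{C}.
\]
For \eqref{eq:quad}, write $-\inner q{v_t}=-\inner q{g_t}+\inner q{g_t-v_t}$ and
use Cauchy--Schwarz with \eqref{eq:shrink}. \qed

\subsection{Proofs of Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
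Put $m_t\coloneqq\EE_{t-1}[X_t+X_t^2]$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we
have $\EE_{t-1}e^{X_t}\le1+m_t\le e^{m_t}$. The tower property gives
$\EE\exp\sum_{t<T}(X_t-m_t)\le1$, and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
For $t<\tau$ the step has length at most $h/2\le G/L$. By Lemma~\ref{lem:local},
$x_{t+1}\in\calX$ and
\[
f(x_{t+1})\le f(x_t)-hW_t+\tfrac12Lh^2\|u_t\|^2 .
\]
Moreover,
\[
u_{t,i}^2\le\frac{\tilde g_{t,i}^2}{y_{t+1,i}}=1-\frac{y_{t,i}}{y_{t+1,i}}
\le\log\frac{y_{t+1,i}}{y_{t,i}} .
\]
Sum over $i$ and $t<\tau$, and use $y_{\tau,i}/y_{0,i}\le1+T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hp}]
For $t<\tau$, the vector $q_t\coloneqq D_t^{-1}\nabla f(x_t)$ is
$\calF_{t-1}$-measurable, and
\[
W_t=\inner{q_t}{v_t},\qquad
\EE_{t-1}\inner{q_t}{g_t}=A_t=\inner{q_t}{D_tq_t}\ge2C\|q_t\|^2 .
\]
Take conditional expectations in \eqref{eq:quad} with $q=q_t$ and use
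\eqref{eq:before}:
\begin{align*}
\EE_{t-1}[-W_t+\beta W_t^2]
&\le-A_t+\frac VC\|q_t\|+\beta V\|q_t\|^2\\
&\le-A_t+\frac C2\|q_t\|^2+\frac{V^2}{C^3}
\;\le\;-\frac34A_t+\frac{V^2}{C^3}.
\end{align*}
The middle step uses $\frac VC\|q_t\|\le\frac C4\|q_t\|^2+\frac{V^2}{C^3}$ and
$\beta V\le\frac C4$.

We now apply Lemma~\ref{lem:exp} twice, each time with $X_t\coloneqq0$ on the
$\calF_{t-1}$-measurable event $\{t\ge\tau\}$. First take
$X_t\coloneqq-\beta W_t$ for $t<\tau$, so that $|X_t|\le\beta G/2\le1$. Inserting
the last display and dividing by $\beta$ gives \eqref{eq:progress}.

Next take $X_t\coloneqq\|\tilde g_t\|^2/C^2\in[0,1]$ for $t<\tau$. Then
$\EE_{t-1}[X_t+X_t^2]\le2V/C^2$, so with probability at least $1-e^{-\lambda}$ we
have $\sum_{t<\tau}\|\tilde g_t\|^2\le2TV+\lambda C^2$. For $t\le\tau$, each
$y_{t,i}$ is at most $C^2$ plus this sum, which gives \eqref{eq:denominator}.
\end{proof}

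\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

\paragraph{Step 1: Parameters.}
By \eqref{eq:calib}, each of $h$, $h\lambda$ and $h\sqrt{\log(1+T)}$ is at most
$\eta$, and $C\ge\kappa$. Set $\beta\coloneqq2h\lambda/\Delta_0$. Then
\eqref{eq:eta} gives
\[
h\le\frac{2G}L,\qquad
\beta\le\frac{2\eta}{\Delta_0}\le\min\Big\{\frac3{4G},\frac{C}{4V}\Big\},
\]
so Lemmas~\ref{lem:descent} and~\ref{lem:hp} apply. We work on the event where
both \eqref{eq:progress} and \eqref{eq:denominator} hold. Its probability is at
least $1-2e^{-\lambda}=1-\delta$.

\paragraph{Step 2: The level set.}
Insert \eqref{eq:progress} into Lemma~\ref{lem:descent} and use \eqref{eq:eta}:
\[
f(x_\tau)-f^\star+\frac{3h}4\sum_{t<\tau}A_t
\le\Delta_0+\frac{Ld\eta^2}2+\frac{\eta V^2}{\kappa^3}+\frac{h\lambda}\beta
\le\Big(1+\frac18+\frac14+\frac12\Big)\Delta_0\le2\Delta_0 .
\]
Since $A_t\ge0$, the point $x_\tau$ is still in the level set. Hence $\tau=T$ and
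$f(x_t)-f^\star\le2\Delta_0$ for all $t\le T$. Since $f(x_\tau)\ge f^\star$, we
also get $\sum_{t<T}A_t\le8\Delta_0/(3h)$.

\paragraph{Step 3: The Euclidean norm.}
By \eqref{eq:denominator}, $\|\nabla f(x_t)\|^2\le\overline D A_t$ for $t<T$.
Therefore
\[
\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\le\frac{8\Delta_0\overline D}{3hT}
=\frac{4\Delta_0}{hT}
\left[\Big(\tfrac89TV+\tfrac49(1+\lambda)C^2\Big)^{1/2}+\tfrac23C\right].
\]
Substituting $h$ and $C$ gives \eqref{eq:main}. Its right side is
$\mathcal O\big(\sqrt{(1+\lambda)\Lambda/T}\big)$, which gives the complexity
bound. \qed

\subsection{Proof of the Quoted Lemma~\ref{lem:local}}\label{app:local}

This result is due to \citet{li}. We have $G>0$ because $\ell(0)F>0$, and
$G<\infty$ because $\ell$ is subquadratic.

Fix $a>0$ with $a\ge\|\nabla f(x)\|$, put $K\coloneqq\ell(2a)$, and let
$\|z\|\le a/K$. On the open set $U\coloneqq\{w\in\calX:\|\nabla f(w)\|<2a\}$, the
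locally Lipschitz map $\nabla f$ has derivative of norm at most $K$ almost
everywhere. It is thus $K$-Lipschitz on every ball in $U$, and hence on every
segment in $U$. Let $s^*>0$ be the supremum of those $s\in[0,1]$ with
$[x,x+sz]\subset U$. For $0\le s<s^*$,
\[
\|\nabla f(x+sz)\|\le(1+s)a,\qquad
f(x+sz)\le f(x)+s\inner{\nabla f(x)}z+\tfrac K2s^2\|z\|^2 .
\]
Sublevel sets are closed, so $x+s^*z\in\calX$, and both bounds hold at $s^*$ by
continuity. If $s^*<1$, the first bound would put $x+s^*z$ in the open set $U$,
contradicting the definition of $s^*$. So $s^*=1$.

If $\nabla f(x)\ne0$, take $a=\|\nabla f(x)\|$ and $z=-\nabla f(x)/K$. The second
bound gives $f^\star\le f(x)-a^2/(2K)$, so $a^2\le2\ell(2a)F$. Thus
$\|\nabla f(x)\|\le G$ in all cases, and the choice $a=G$ gives the remaining
claims. \qed

\end{document}
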